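# Optimal Decay of the Observer Error of a Clamped–Free String over Irrational Patch Placements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the energy-based observer of Malzer, Rams, Kolar and Schöberl for a clamped–free string can converge if the end points of the patch are not both rational multiples of the string length. For a fixed constant gain, let $E(t)$ be the worst-case error energy over normalised classical solutions. We show that $\limsup\sqrt t\,E(t)\ge c_*$ for every such placement, with an explicit constant $c_*$. Equality holds on a set of positive Hausdorff dimension in every open set of placements, and it forces the two end points and the string length to be rationally independent. The proof constructs pairs of numbers that attain Minkowski's bound $1/8$ exactly in the inhomogeneous Littlewood problem.

## I. Introduction

When a vibrating structure is damped or observed through a single scalar channel, the speed of convergence depends on the arithmetic of the location of that channel. For strings with a pointwise damper this is well understood, see e.g. [2], [3]. General tools that turn lower bounds on modal coefficients into decay rates are available in [4], and polynomial convergence of an observer for an oscillating system is studied in [5]. A patch differs from a point in having both a centre and a length. Its modal coefficients contain a product of two sines, as is known from the piezoelectric beam [6]. Estimating the factors separately ignores whether they can be small for the same mode.

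The product leads to the quantity
$$\liminf_{|n|\to\infty}|n|\,\|n\xi-\theta_1\|\,\|n\eta-\theta_2\|,\tag{1}$$
where $\|\cdot\|$ is the distance to the nearest integer. For almost every pair $(\xi,\eta)$ it vanishes for all shifts $\theta_1,\theta_2$ [7], and the exceptional pairs have Hausdorff dimension one [8]. Whether it must vanish when $1,\xi,\eta$ are rationally independent was asked in [9] and recently answered in the negative [10]. Mere positivity of (1) is therefore not claimed as new here.

In the other direction, Minkowski's theorem gives $\liminf|n|\,\|n\xi-\theta_1\|\le1/4$ for irrational $\xi$ and $\theta_1\notin\mathbb Z+\xi\mathbb Z$, and this constant is attained [11, Ch. III]. For such data, (1) is at most $1/8$. To our knowledge, it has not been shown before that an independent pair can reach this value.

In [1], the observer error of a patch-actuated string is shown to tend to zero by LaSalle's principle, which provides no rate. We ask for the best convergence, including its constant, that a patch incommensurate with the string can deliver, and which patches deliver it. Section II recalls the error system and states the answer. Section III expresses the decay constant exactly by an arithmetic quantity. The main contribution is the optimisation of that quantity, which consists of i) a bound that no rationally dependent placement attains, see Subsection IV-A, and ii) a construction of placements that attain it, see Subsections IV-B to IV-D.

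## II. Observer Error of an In-Domain Actuated Vibrating String

Let $\rho,T,L>0$ be the parameters of the string, $k>0$ the observer gain, and $g$ the indicator function of the patch $[L_{p_1},L_{p_2}]\subset[0,L]$. The observer error $\chi=[\tilde w,\tilde p]^T$ of [1] obeys $\dot\chi=\mathcal A\chi$, that is,
$$\dot{\tilde w}=\frac{\tilde p}{\rho},\qquad \dot{\tilde p}=T\tilde w_{zz}-kg\int_0^Lg\,\frac{\tilde p}{\rho}\,\mathrm dz,\qquad \tilde w(0)=\tilde w_z(L)=0.\tag{2}$$
The state space is $\mathcal X=H^1_C\times L^2$, where $H^1_C$ consists of the functions in $H^1(0,L)$ that vanish at $0$. It carries the energy norm
$$\|\chi\|^2=T\|\tilde w_z\|_{L^2}^2+\rho^{-1}\|\tilde p\|_{L^2}^2=2\tilde{\mathscr H}.$$
The domain $\mathcal D(\mathcal A)$ is given by $\tilde w\in H^2\cap H^1_C$, $\tilde p\in H^1_C$ and $\tilde w_z(L)=0$. By [1, Sec. IV-A], $\mathcal A$ has a bounded inverse and generates a contraction semigroup.

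We measure convergence by the largest error energy that can remain at time $t$ if $\|\mathcal A\chi(0)\|\le1$, and by the associated decay constant,
$$E(t)=\tfrac12\|e^{t\mathcal A}\mathcal A^{-1}\|^2,\qquad \Gamma=\limsup_{t\to\infty}\sqrt t\,E(t)\in[0,\infty].\tag{3}$$
A *placement* is described by the normalised centre and half-length
$$\xi=\frac{L_{p_1}+L_{p_2}}{2L},\qquad\eta=\frac{L_{p_2}-L_{p_1}}{2L},\qquad 0<\eta\le\xi\le1-\eta .$$
It is called *rational* if $(\xi,\eta)\in\mathbb Q^2$ and *irrational* otherwise. It is called *independent* if $1,\xi,\eta$, or equivalently $L,L_{p_1},L_{p_2}$, are linearly independent over $\mathbb Q$. With Euler's number $e$, we set
$$c_*=\frac{(\rho L)^{3/2}}{2\pi^2T\sqrt{ek}}.\tag{4}$$

**Theorem.** *Let $\rho,T,L,k>0$ be fixed.*

*i) For a rational placement, either $E(t)$ does not tend to zero or $E(t)=O(1/t)$. For every irrational placement, $\Gamma\ge c_*$.*

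*ii) If an irrational placement satisfies $h_1\xi+h_2\eta=h_0$ with integers such that $\gcd(h_0,h_1,h_2)=1$, then*
$$\Gamma\ge\frac{c_*}{\sqrt{\cos(\pi/(2h))}}>c_*,\qquad h=\max(|h_1|,|h_2|,2).$$
*The infimum of $\Gamma$ over all irrational placements that are not independent is nevertheless $c_*$.*

*iii) In every non-empty open set of placements, those with $\Gamma=c_*$ form a set of Hausdorff dimension at least $3/50$. Every placement with $\Gamma=c_*$ is independent.*

## III. Decay Constant based on a Modal Analysis

From now on, $q$ and $r$ denote odd integers of either sign. For $(\xi,\eta)\in\mathbb R^2$ we introduce
$$s_q=\sin\frac{\pi q\xi}{2}\,\sin\frac{\pi q\eta}{2},\qquad f(q)=\frac2\pi|qs_q|,\qquad\mu=\liminf_{|q|\to\infty}f(q).\tag{5}$$
The objective of this section is the identity
$$\Gamma=c_*/\mu.\tag{6}$$
The link between the size of $s_q$ and the order of decay is covered by [4]. To obtain the exact constant, we use the classical device of comparing the eigenvectors with a quadratically close orthonormal basis.

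### A. Eigenvalues and Eigenvectors

We complexify $\mathcal X$, which does not change (3). With $b=\sqrt k\,[0,g]^T$ we have $\mathcal A=\mathcal A_0-\langle\cdot,b\rangle b$, where $\mathcal A_0$ is the skew-adjoint generator of the undamped string. The latter has the simple eigenvalues $i\omega_q$ and the orthonormal eigenbasis $\Phi_q$ given by
$$\omega_q=\frac{\pi q}{2L}\sqrt{\frac T\rho},\qquad\Phi_q=\frac{\sin(\pi qz/(2L))}{\sqrt{\rho L}}\begin{bmatrix}1/(i\omega_q)\\ \rho\end{bmatrix}.$$
Integration over the patch yields the real coefficients
$$b_q=\langle b,\Phi_q\rangle=\frac4\pi\sqrt{\frac{kL}{\rho}}\;\frac{s_q}{q}.\tag{7}$$

Since $\operatorname{Re}\langle\mathcal A\chi,\chi\rangle=-|\langle\chi,b\rangle|^2$, the operator $\mathcal A$ has an imaginary eigenvalue exactly when some $s_q$ vanishes. Thus, the condition on the patch length in [1] has to be supplemented by one on the centre. For instance, $\xi=2/3$ hides the mode $q=3$ for every length. If $s_q=0$, then $E(t)$ does not tend to zero. Moreover, $s_r=0$ for all odd multiples $r$ of $q$, so (6) holds with both sides infinite. For the rest of this section we assume that no $s_q$ vanishes.

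For complex $\delta$ with $|\delta|\le\omega_1$, let
$$G_q(\delta)=\sum_{r\ne q}\frac{b_r^2}{i(\omega_q-\omega_r)+\delta}.$$
The denominators have modulus at least $\omega_1|q-r|/2\ge\omega_1$. By dominated convergence, $G_q\to0$ uniformly on this disc as $|q|\to\infty$. For large $|q|$, the continuous map $\delta\mapsto-b_q^2/(1+G_q(\delta))$ therefore sends the disc into itself and has a fixed point $\delta_q$. We put $\lambda_q=i\omega_q+\delta_q$, $\beta_q=b_q/(1+G_q(\delta_q))$ and
$$\psi_q=\Phi_q-\beta_q\sum_{r\ne q}\frac{b_r}{\lambda_q-i\omega_r}\Phi_r\in\mathcal D(\mathcal A).\tag{8}$$
Then $\langle\psi_q,b\rangle=\beta_q$ and $(\lambda_q-\mathcal A_0)\psi_q=-\beta_qb$, and hence $\mathcal A\psi_q=\lambda_q\psi_q$. Furthermore,
$$\lambda_q=i\omega_q-b_q^2(1+o(1)),\qquad\|\psi_q-\Phi_q\|=O(|b_q|).\tag{9}$$

Because the $b_q$ are real, conjugating the coordinates of $\psi_q$ gives an eigenvector $\psi_q^*$ of $\mathcal A^*$ with eigenvalue $\bar\lambda_q$. For large indices the $\lambda_q$ are distinct, so $\langle\psi_q,\psi_r^*\rangle=0$ if $q\neq r$. Also, $\langle\psi_q,\psi_q^*\rangle=1+O(b_q^2)$. We rescale $\psi_q^*$ so that this product equals one, which preserves the estimate $\|\psi_q^*-\Phi_q\|=O(|b_q|)$.

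### B. Asymptotics of the Error Energy

Fix $0<\epsilon<1$. Let $\mathcal W$ and $\mathcal V$ map $\Phi_q$ to $\psi_q$ and $\psi_q^*$, respectively, for $|q|>q_0$, and let both fix the other basis vectors. Since $\sum b_q^2<\infty$, we can choose $q_0$ so that $\mathcal W-I$ and $\mathcal V-I$ have Hilbert–Schmidt norm at most $\epsilon$. Consequently,
$$\Pi\chi=\sum_{|q|>q_0}\langle\chi,\psi_q^*\rangle\psi_q$$
is a bounded projection.

Its kernel is the orthogonal complement of the $\psi_q^*$ with $|q|>q_0$. This kernel is invariant under $e^{t\mathcal A}$ and $\mathcal A^{-1}$, and it is finite-dimensional because $\mathcal V$ is invertible. As all eigenvalues of $\mathcal A$ have negative real part, the semigroup decays exponentially there. Hence, for some $c>0$,
$$e^{t\mathcal A}\mathcal A^{-1}=\mathcal WD(t)\mathcal V^*+O(e^{-ct}),$$
where $D(t)$ is diagonal, with entries $e^{\lambda_qt}/\lambda_q$ for $|q|>q_0$ and zero otherwise. The norm of the first term lies between $(1-\epsilon)^2\|D(t)\|$ and $(1+\epsilon)^2\|D(t)\|$.

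Let $\gamma>0$. Each function $t^\gamma|e^{\lambda_qt}|^2$ tends to zero as $t\to\infty$. Its maximum is $(\gamma/(2e|\operatorname{Re}\lambda_q|))^\gamma$, and it is taken at the time $\gamma/(2|\operatorname{Re}\lambda_q|)$, which tends to infinity with $|q|$. Thus, $\limsup t^\gamma\|D(t)\|^2$ is the upper limit of these maxima divided by $|\lambda_q|^2$, and it does not depend on $q_0$. Using (9) and letting $\epsilon\to0$, we obtain
$$\limsup_{t\to\infty}t^\gamma E(t)=\frac12\Big(\frac{\gamma}{2e}\Big)^{\gamma}\limsup_{|q|\to\infty}\frac{1}{\omega_q^2|b_q|^{2\gamma}}.\tag{10}$$

Since $\omega_q^2|b_q|=\pi^2T\sqrt k\,f(q)/(2(\rho L)^{3/2})$, the choice $\gamma=1/2$ proves (6). For a rational placement, $s_q$ is periodic and hence bounded away from zero, so $\gamma=1$ gives $E(t)=O(1/t)$. This proves the first assertion of part i).

## IV. Optimal Irrational Placements

By (6), it remains to maximise $\mu$ over the irrational placements. We first bound $\mu$ from above. Afterwards, we construct extremal placements as limits of rational points.

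### A. Lower Bounds for the Decay Constant

Since $\mu$ is symmetric in $\xi$ and $\eta$, we may assume that $\xi$ is irrational. We need a version of Minkowski's bound that produces two modes at a time, and we derive it from the continued fraction with even partial quotients.

Let $(U_0,V_0)=(0,-1)$ and $U_1=1$, and let $V_1$ be the odd integer nearest to $\xi$. Writing $x_j=U_j\xi-V_j$, we define
$$(U_{j+1},V_{j+1})=a_j(U_j,V_j)-(U_{j-1},V_{j-1}),$$
where $a_j$ is the even integer nearest to the irrational number $x_{j-1}/x_j$. By induction, $0<|x_{j+1}|<|x_j|$ and $|a_j|\ge2$. Likewise, every $V_j$ is odd, $U_j\equiv j \pmod 2$, and
$$|U_{j+1}x_j-U_jx_{j+1}|=|U_{j+1}V_j-U_jV_{j+1}|=1.$$

The integers $d_j=|U_{j+1}|-|U_j|$ are positive and non-decreasing. If they were bounded, then eventually $|a_j|=2$, and $a_jU_j$, $U_{j-1}$, $U_{j+1}$ would have equal signs. The numbers $\operatorname{sgn}(U_j)x_j$ would then form an infinite arithmetic progression with strictly decreasing moduli, which is impossible. Hence $d_j\to\infty$, and the determinant identity gives $|x_j|\le1/d_j\to0$.

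The numbers $q_j^\pm=U_{j+1}\pm U_j$ are odd and tend to infinity in modulus. Each $q_j^\pm\xi$ differs from an even integer by $x_{j+1}\pm x_j$, and
$$\prod_\pm|q_j^\pm|\,|x_{j+1}\pm x_j|=(U_{j+1}^2-U_j^2)(x_j^2-x_{j+1}^2)=1-(U_jx_j-U_{j+1}x_{j+1})^2\le1.\tag{11}$$
Together with $|\sin x|\le|x|$, this implies
$$\mu^2\le\liminf_{j\to\infty}\Big|\sin\frac{\pi q_j^+\eta}{2}\,\sin\frac{\pi q_j^-\eta}{2}\Big|\le1,\tag{12}$$
which completes part i).

Next, consider a relation as in part ii). By symmetry we may assume $|h_2|\ge|h_1|$. Then $h_2\neq0$, so $\xi$ is indeed irrational. With the integers $t_j=h_0U_j-h_1V_j$ we have
$$q_j^\pm\eta=\frac{t_{j+1}\pm t_j}{h_2}+o(1).$$

Suppose that $|h_2|\ge2$. If both fractions were odd integers, then $h_2$ would divide $t_j$ and $t_{j+1}$. By the determinant identity it would also divide $h_0$ and $h_1$, which is excluded. Thus, one of the fractions has distance at least $1/h$ from every odd integer, and (12) yields $\mu^2\le\cos(\pi/(2h))$.

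If $|h_2|=1$, then $|h_1|=1$, because neither coordinate of a placement is an integer. For even $h_0$, both sines in (12) tend to zero, so $\mu=0$. For odd $h_0$, we have $|s_q|=\frac12|\sin(\pi q\xi)|$, and (11) applied to $2\xi$ gives $\mu\le1/2$. In both cases $\mu^2\le\cos(\pi/4)$. This proves the inequality in part ii).

### B. Links between Rational Points

To bound $\mu$ from below, we associate with $\zeta=(\xi,\eta)\in\mathbb R^2$ the function
$$F_\zeta(q,l_1,l_2)=\frac{1}{q\,(q\xi-l_1)(q\eta-l_2)},\qquad q\text{ odd},\quad l_1,l_2\text{ even},\tag{13}$$
and the number $\Lambda(\zeta)=\limsup_{|q|\to\infty}\sup_{l_1,l_2}|F_\zeta|$. For $\zeta\notin\mathbb Q^2$ we have
$$\mu\ge1/\Lambda.\tag{14}$$
Indeed, take a sequence $|q|\to\infty$ with $f(q)\to\mu\le1$, and let $x,y\in[0,1]$ be the distances of $q\xi,q\eta$ from $2\mathbb Z$. Then $\min(x,y)\to0$. We apply $\sin(\pi\tau/2)=(1+o(1))\pi\tau/2$ to the smaller distance and $\sin(\pi\tau/2)\ge\tau$ to the larger one. This gives $f(q)\ge(1-o(1))|q|xy$, and hence (14).

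The aim is therefore $\Lambda\le1$. We approach it by steps between rational points, each of which changes $F_\zeta$ by little more than one.

Let $A,M,K$ be positive even integers and $R,S,J$ odd integers such that
$$C=KM+1,\qquad RC-SAM=\sigma\in\{1,-1\}.\tag{15}$$
These data define the points
$$\zeta=\Big(\frac RA+J,\ \frac{R}{AM}\Big),\qquad\zeta'=\Big(\frac{MS}{C}+J,\ \frac SC\Big)\tag{16}$$
on the line $\xi=M\eta+J$. We call this pair a *link* of *width* $W=\min(A,M)$. Its *even end* $\zeta$ has the *denominator* $AM$, and its *odd end* $\zeta'$ has the denominator $C$. Images of a link under sign changes and exchange of the coordinates are also called links. These symmetries only relabel $l_1,l_2$ and possibly change the sign of $F$, so they preserve all estimates below.

The four coordinates in (16) are odd integers divided by $A$, $AM$, $C$ and $C$, respectively. Hence, if $(\xi,\eta)$ is either end and $Q$ is its denominator, then
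$$|q\xi-l_1|\ge\frac1Q,\qquad|q\eta-l_2|\ge\frac1Q,\qquad|\zeta-\zeta'|=\frac1{AC}\le\frac1Q,\tag{17}$$
where distances in the plane are taken in the maximum norm. The central estimate is that, for all arguments,
$$|F_{\zeta'}-F_\zeta|\le1+\frac4W.\tag{18}$$

To prove it, let $x,y$ and $x',y'$ be the values of $q\xi-l_1$ and $q\eta-l_2$ at $\zeta$ and $\zeta'$. The numbers
$$m=Ax,\quad n=AMy,\quad m'=Cx',\quad n'=Cy',$$
$$u=x-My=x'-My'=qJ-l_1+Ml_2,\qquad v=n'+Ku$$
are all odd integers, and they satisfy
$$m-n=Au,\qquad m'-u=Mv.\tag{19}$$
We have $1/(xy)=(1/y-M/x)/u$, and likewise at $\zeta'$. Moreover, $x-x'=q\sigma/(AC)$ and $y-y'=q\sigma/(AMC)$. Consequently,
$$\sigma(F_{\zeta'}-F_\zeta)=\frac1{unn'}-\frac{M}{umm'}=\frac1{unn'}-\frac1{umv}+\frac1{mvm'},\tag{20}$$
where the last step uses $M=(m'-u)/v$.

Each of the three terms on the right has modulus at most one. If a term exceeds $2/W$ in modulus, then all three of its integer factors have modulus below $W/2$. This cannot happen for the first term together with another one, because $|m-n|\ge A$. It cannot happen for the second and third terms together, because $|m'-u|\ge M$. Thus at most one term exceeds $2/W$, and (18) follows.

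### C. Existence and Continuation of Links

First, we show that every non-empty open set contains even ends of links of arbitrarily large width. Let $A\ge4$ be a power of two, $d\equiv2\pmod4$, $M\ge A$ even and $J$ odd. Set $R=1+dM$, and choose $K>0$ with
$$KR\equiv A-d\pmod{2A}.$$
Then $K$ is even, $S=(d+KR)/A$ is odd, and $RC-SAM=R-dM=1$. The resulting link has width $A$ and the even end
$$\Big(\frac{1+dM}{A}+J,\ \frac dA+\frac1{AM}\Big).$$
We can choose $d$ so that the second coordinate is within $3/A$ of a prescribed number for every $M$. As $M$ varies, $dM$ runs through all multiples of $4$ modulo $2A$. By the choice of $M$ and $J$, the first coordinate therefore takes every value in $1+1/A+(4/A)\mathbb Z$. Letting $A\to\infty$ proves the claim.

Next, we attach a new link to an end of a given one. For each integer $N\ge1$ there are three moves, written in the coordinates of (16).

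**(a) Keeping the even end.** Replace $(K,S)$ by $(K+2NA,\,S+2NR)$. Then (15) persists, and the new odd end has the denominator $C+2NAM$.

**(b) Keeping the odd end and the line.** Replace $(A,R)$ by $(A+2NC,\,R+2NMS)$. Again (15) persists, and the new even end has the denominator $M(A+2NC)$.

**(c) Keeping the odd end and changing the line.** Set
$$\hat A=AM+2NC,\qquad\hat M=K,\qquad\hat K=M,$$
$$\hat S=MS+JC,\qquad\hat J=-(S+KJ),\qquad\hat R=-(R+2NS)-\hat J\hat A.$$
These integers have the required parities, and $\hat C=C$. From $K\hat S+\hat JC=-S$ we obtain
$$\hat RC-\hat S\hat A\hat M=-(R+2NS)C+\hat AS=-\sigma.$$
Thus the data define a link. If $\zeta'=(\xi',\eta')$, its odd end is $(-S/C,\hat S/C)=(-\eta',\xi')$. After a quarter turn of the plane we have a link with the odd end $\zeta'$, whose even end has the denominator $K(AM+2NC)$.

In each move, different values of $N$ give different new ends, since the length of the new link decreases strictly with $N$. Suppose that the denominator $Q$ of the retained end is the larger of the two old denominators. Then the new denominators form an arithmetic progression with first term at most $3Q^2$ and difference at most $2Q^2$. In particular, at least $Q^3/3$ of them lie in $[Q^5,2Q^5]$.

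### D. Attainment of the Optimal Constant

Now we pass to the limit along a chain of links. Travelling along successive rational lines is an idea from Khintchine's construction of singular vectors [12]. Here it is combined with (18), which controls the constant.

Fix a non-empty open set of placements and a link whose even end $\zeta_0$ lies in its interior. We apply move (a) with a large $N$. This produces an odd end $\zeta_1$ whose denominator $Q_1$ exceeds that of $\zeta_0$ and is as large as we wish. Then we apply (c), (a), (c), (a), and so on, always keeping the end created last. We obtain points $\zeta_j$, whose denominators we choose such that
$$Q_j^5\le Q_{j+1}\le2Q_j^5,\qquad j\ge1.\tag{21}$$
By (17), the points converge to a limit $\zeta_\infty$ with
$$|\zeta_\infty-\zeta_j|\le2/Q_{j+1},\qquad j\ge0.\tag{22}$$
For large $Q_1$ the limit lies in the given open set. It is also irrational. Otherwise it would have a common denominator $Q$, and $|\zeta_\infty-\zeta_j|$ would be zero or at least $1/(QQ_j)$. By (21) and (22), the sequence would then be eventually constant, whereas consecutive points differ.

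Let $W_j$ be the width of the link between $\zeta_j$ and $\zeta_{j+1}$, and consider $Q_j^3\le|q|<Q_{j+1}^3$. By (17) we have $|F_{\zeta_j}|\le Q_j^2/|q|\le1/Q_j$, and (18) then bounds $F_{\zeta_{j+1}}$. Replacing $\zeta_{j+1}$ by $\zeta_\infty$ changes each of the factors $q\xi-l_1$ and $q\eta-l_2$ by at most $2Q_{j+1}^{-2}$, while their moduli at $\zeta_{j+1}$ are at least $Q_{j+1}^{-1}$. Therefore, for all even $l_1,l_2$,
$$|F_{\zeta_\infty}(q,l_1,l_2)|\le\Big(1-\frac2{Q_{j+1}}\Big)^{-2}\Big(1+\frac4{W_j}+\frac1{Q_j}\Big).$$
These ranges cover all large $|q|$, and hence
$$\Lambda(\zeta_\infty)\le1+\limsup_{j\to\infty}\frac4{W_j}.\tag{23}$$

Move (a) preserves $A$ and $M$ and makes $K>A$. The subsequent move (c) thus gives $\hat M>A$ as well as $\hat A>A$. It follows that $W_j\to\infty$. Combining (12), (14) and (23), we find
$$\mu(\zeta_\infty)=\Lambda(\zeta_\infty)=1,\qquad\text{and so}\qquad\Gamma=c_*.\tag{24}$$

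If we use (b) in place of (c), all points remain on the rational line of the first link, and the widths never fall below its width $W$. The limit is an irrational placement that is not independent, and (23) gives $\Gamma\le(1+4/W)c_*$. Since $W$ can be arbitrarily large, part ii) is complete.

It remains to estimate the dimension of the set of limits satisfying (24). We fix $\zeta_1$ and choose each $\zeta_{j+1}$ uniformly at random among its admissible values, of which there are at least $Q_j^3/3$. Two such values are distinct rational points with denominators at most $2Q_j^5$, so they are at least $Q_j^{-10}/4$ apart. By (21) and (22), two chains that first differ at the index $j+1$ have limits at a distance of at least
$$\tfrac14Q_j^{-10}-4Q_j^{-25}\ge\tfrac18Q_j^{-10}.$$
Given one chain and a small radius $\epsilon$, choose $j$ with $Q_{j+1}^{-10}/8\le\epsilon<Q_j^{-10}/8$. Every chain whose limit is within $\epsilon$ of the given limit agrees with the given chain up to the index $j+1$. This event has probability at most $3Q_j^{-3}$. By (21) we have $Q_j^{50}\ge2^{-13}/\epsilon$, so the probability is $O(\epsilon^{3/50})$ with an absolute constant. The mass distribution principle gives Hausdorff dimension at least $3/50$.

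Finally, rational placements have $\Gamma\in\{0,\infty\}$, and all other dependent placements have $\Gamma>c_*$ by part ii). Every placement with $\Gamma=c_*$ is therefore independent, which completes the proof of the theorem. ∎

Writing $q=2n+1$, the identity $\Lambda=1$ in (24) states that the constructed independent pairs satisfy
$$\liminf_{|n|\to\infty}|n|\,\Big\|n\xi+\frac\xi2\Big\|\,\Big\|n\eta+\frac\eta2\Big\|=\frac18,$$
so they attain Minkowski's bound for (1).

## V. Conclusion and Outlook

The best worst-case decay of the observer error (2) over irrational placements has been determined for every fixed gain. First, a modal analysis expressed the constant in front of $t^{-1/2}$ by a product of two sines along the odd integers. Second, this constant was shown to have the minimum $c_*$ over irrational placements. The minimum is attained near every placement, and only by patches whose end points and string length satisfy no rational relation.

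The result concerns the exact geometry and the limit $t\to\infty$. In fact, $\Gamma<\infty$ implies that (1) is positive for the shifts $-\xi/2$ and $-\eta/2$, so by [8, Thm. 1.6] such placements form a set of Hausdorff dimension at most one.

The free end plays an essential role. If both ends are clamped, Section III applies with non-zero even $q$. In that case $E(t)=O(t^{-1/2})$ holds exactly when $\liminf n\|n\xi\|\|n\eta\|>0$, that is, when the placement violates Littlewood's original conjecture. For the clamped–free string, it remains open which values above $c_*$ the constant $\Gamma$ can take, and what the exact dimension of the optimal set is.
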